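\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\pd}{pd}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{Memory Loss under Input Noise\\ in Long Short-Term Memory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise on the inputs of a recurrent network is regarded as a regularizer that, unlike noise on the recurrent connections, leaves the memory intact. This paper shows how little memory survives it. For every Long Short-Term Memory (LSTM) network, with arbitrary weights and exact real arithmetic, and for arbitrarily weak input noise with a density, the state in any stationary regime is asymptotically independent of the remote inputs in total variation. Without noise, one cell can retain all of them. It follows that no LSTM operates a stack with a margin under input noise. If some input resets the network, it recognizes only regular languages, and only definite ones when the noise is Gaussian. The corresponding theorems of Maass, Orponen and Sontag require noise on the whole state. The results hold for all architectures built from arithmetic and the real exponential and logarithm. They follow from a finiteness theorem for reachable sets, which is proved by means of the Ax--Schanuel theorem and o-minimality. Analyticity alone is not enough: a bounded unit with a rotation gate stores its entire input history in spite of the noise.
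\end{abstract}

\section{Introduction}
\label{sec:intro}
A recurrent network is given by a map $F:\R^m\times\R^d\to\R^m$, which updates a state by the rule $z(t)=F(z(t-1),x(t))$. A real state can hold unlimited information. For instance, the recursion
\begin{equation}
\label{eq:onecell}
s(t)=\tfrac14 s(t-1)+\tfrac12\tanh x(t)
\end{equation}
is an LSTM cell \cite{HS,GSC}, and if the inputs are $\pm1$, then $s(t)$ determines every past input. Encodings of this kind underlie the computational power of recurrent networks \cite{SS}.

Dropout on the recurrent connections damages the memory, so noise is often kept away from them \cite{Zaremba}. Noise on the inputs corresponds to Tikhonov regularization \cite{Bishop,WM}. Turkin \cite{Turkin} proposed a time-independent regularizer of this type for the LSTM unit, on the grounds that it avoids memory loss. This raises a question that does not depend on the choice of a regularizer: what can an LSTM remember when only its inputs are noisy?

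For noise on the state the answer is classical. A bounded network then recognizes only regular languages \cite{Casey,MO}. Under Gaussian noise it recognizes only definite languages, in which membership of a long word depends on a suffix of fixed length \cite{MS}. These proofs need the noise to spread in all directions of the state space. Input noise enters through fewer dimensions, and the weights decide where it goes. A saturated-linear unit even removes small input noise exactly, so no general theorem of this kind is possible. Contractive LSTMs are known to be close to networks with a finite window \cite{MH}, but this does not say that information is lost, as \eqref{eq:onecell} shows.

The closest results come from time series analysis, where \eqref{eq:onecell} is a version of the non-mixing autoregression of Andrews \cite{Andrews}. Mokkadem \cite{Mokkadem} proved mixing for polynomial recursions whose innovations have a density, given an attracting point and a drift condition. Boussama, Fuchs and Stelzer \cite{BFS} extended this to semi-polynomial recursions. They use the Zariski closure of an orbit as the state space. For transcendental gates that closure may have too large a dimension. Zhao et al.\ \cite{Zhao} state geometric ergodicity of LSTM processes under a drift condition. Such a conclusion also needs irreducibility, which can fail: a bistable cell with zero input weights has several invariant laws.

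In this paper, memory loss is proved for all weights, with no contraction, attracting point or irreducibility assumed. The main step is a substitute for the Zariski closure. It shows that the states reachable by inputs of all lengths lie in one set of the right dimension and of locally finite volume. This is a property of the real exponential function. It is false for analytic gates in general, and so are its consequences for memory.

Section \ref{sec:memory} sets up the model and states the main results. Section \ref{sec:reach} bounds the reachable set. Section \ref{sec:loss} derives the memory loss from this bound. Section \ref{sec:rotation} constructs an analytic unit that does not lose its memory, and Section \ref{sec:conclusion} summarizes the results and their limits.

\section{The Memory of the State}
\label{sec:memory}
The LSTM unit has the state $z=(s,h)$ and the equations
\begin{equation}
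\label{eq:lstm}
\begin{split}
s(t)&=\sigma(net^f(t))\odot s(t-1)+\sigma(net^i(t))\odot\tanh(net^{ci}(t)),\\
h(t)&=\sigma(net^o(t))\odot\tanh(s(t)),
\end{split}
\end{equation}
where $net^u(t)=W_{ux}x(t)+W_{uh}h(t-1)+b_u$, $\sigma$ is the logistic function, and $\|h\|_\infty\le1$.

Call a function on $\R^b$ \emph{elementary} if it is obtained from the coordinates and real constants by finitely many sums, products, reciprocals of nowhere vanishing functions, exponentials, and logarithms of positive functions. Call a map elementary if its components are. Such maps are real analytic, and the class is closed under composition and under fixing variables. It contains $\sigma$, $\tanh$, softplus, softmax and layer normalization with a positive stabilizing constant. Hence it contains the update $F$ of every LSTM or GRU network of any width and depth. Until Section \ref{sec:rotation}, $F$ is an arbitrary elementary map. The state reached from $z$ by inputs $v\in\R^{dk}$ is denoted by $F^k(z,v)$.

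The input is $x(t)=w(t)+\epsilon(t)$, where $w$ is the data. The noise vectors $\epsilon(t)$ are independent, identically distributed, independent of the data, and have a density on $\R^d$. Their support may be arbitrarily small. Measures are compared in the total variation distance $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$.

A \emph{run} is a random solution $(z(t))_{t\le0}$ of the recursion that does not anticipate the input. Precisely, let $\cG_t$ be generated by the data and noise up to time $t$, and let $\cF_t$ be generated by $\cG_t$ and the states up to time $t$. It is required that $\cF_t$ and $\cG_0$ be conditionally independent given $\cG_t$. For independent, identically distributed data, every invariant law of the state gives a stationary run. The memory of a run at lag $k$ is
\begin{equation}
\beta(k)=\E\,\bigl\|\Prob(z(0)\in\cdot\mid\cG_{-k})-\Prob(z(0)\in\cdot)\bigr\|.
\end{equation}
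If $D$ is any Borel decoder and $g$ is any $\cG_{-k}$-measurable quantity, both bounded by $1$, then $|\mathrm{Cov}(D(z(0)),g)|\le2\beta(k)$. Thus $\beta$ accounts for all digits of the state.

\begin{thm}
\label{thm:main}
Suppose that the remote past of the data is trivial, as it is for independent data or a stationary, irreducible, aperiodic finite Markov source. Then $\beta(k)\to0$ for every run of every elementary network.
\end{thm}

The second result concerns finite words over a finite set of tokens $\Sigma\subset\R^d$. Fix an initial state $z^\circ$, and let $\mu_u$ be the law of the state after the noisy word $u$. A language is \emph{recognized} if there are a Borel set $B$ and $\eta>0$ such that $\mu_u(B)\ge\frac12+\eta$ for its words and $\mu_u(B)\le\frac12-\eta$ for all others. It is recognized \emph{without error} if $\eta=\frac12$.

Let $Z$ be the closure of the union of the supports of the $\mu_u$. The network is \emph{resettable} if the family $(\mu_u)$ is tight and there is $a\in\R^d$ such that $F(z^\circ,a)=z^\circ$ and $F^k(z,a,\dots,a)\to z^\circ$ uniformly on compact subsets of $Z$. The vector $a$ need not be a token.

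\begin{thm}
\label{thm:words}
Let the network be elementary and resettable.
\begin{enumerate}
\item[(a)] The family $(\mu_u)$ is totally bounded in total variation. Every recognized language is regular.
\item[(b)] If the noise density is positive everywhere, then $\|\mu_{uv}-\mu_{u'v}\|\to0$ as $|v|\to\infty$, uniformly in the words $u,u',v$. Every recognized language is definite.
\item[(c)] Suppose that the noise is uniform on $[-\delta_0,\delta_0]^d$ and $Z$ is bounded. There are $C,\kappa$ such that, for every $0<\delta\le\delta_0$, any language recognized without error under uniform noise on $[-\delta,\delta]^d$ has a deterministic automaton with at most $C\delta^{-\kappa}$ states.
\end{enumerate}
\end{thm}

Tightness is automatic for \eqref{eq:lstm}, because
\[
\|s(t)\|_\infty\le\bar f(x(t))\|s(t-1)\|_\infty+1,\qquad
\bar f(x)=\sigma(\|W_{fx}x\|_\infty+\|W_{fh}\|_\infty+\|b_f\|_\infty),
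\]
and $\max_{w\in\Sigma}\E\bar f(w+\epsilon)<1$. The same inequality bounds $Z$ when the noise is bounded.

The reset condition does not restrict the noise-free behavior. Given any LSTM with $z^\circ=0$, add an input coordinate with weights $-b_{ci}$ into $net^{ci}$ and large negative weights into $net^f$ and $net^i$. A unit input on this coordinate at least halves $\|s\|_\infty$, since $\|h\|_\infty\le\|s\|_\infty$ on $Z$. The new network is resettable, and it agrees with the old one when the new coordinate is zero. The noise, of course, acts on that coordinate too. Part (c) allows $O(\log(1/\delta))$ bits of memory, and the cell \eqref{eq:onecell} attains this order.

Both theorems reduce to a statement about the set of reachable states.

\section{The reachable set of the LSTM unit}
\label{sec:reach}
The \emph{rank} of an analytic map on $\R^b$ is the maximum rank of its Jacobian. It is attained outside a closed null set. A \emph{chain} is a sequence of elementary maps $P_k:\R^{b_k}\to\R^m$ in which $P_k$ is obtained from $P_{k+1}$ by fixing some variables. The images increase with $k$, and the ranks stabilize at some $r\le m$. The danger is that the images wind more and more, like longer pieces of a dense line on a torus.

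Two known tools are used to exclude this. The first is the theorem of Ax \cite[Theorem 3]{Ax}. Let $\mathcal D$ be a set of derivations of a field of characteristic zero, with field of common constants $C$. Let $u_1,\dots,u_q$ be $\Q$-linearly independent modulo $C$, and let $E_j\ne0$ satisfy $DE_j=E_jDu_j$ for all $D\in\mathcal D$. Then
\begin{equation}
\label{eq:ax}
\td_C C(u_1,\dots,u_q,E_1,\dots,E_q)\ge q+\rank(Du_j)_{D,j}.
\end{equation}

The second is the o-minimality of the real exponential field \cite{Wilkie}. A set is \emph{definable} if it is given by a first-order formula in real constants, $+$, $\cdot$, $<$ and $\exp$. The following facts are needed \cite{DM,Dries}. A definable set is a finite disjoint union of \emph{cells}, which are definable connected analytic submanifolds. Its dimension does not increase under affine maps or closure. A nonempty definable set $N$ satisfies $\dim(\overline N\setminus N)<\dim N$. Finally, the fibers of a definable map have a bounded number of connected components.

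\subsection{The upper bound of the predimension}
Let $\Lambda\supset\R$ be a $\Q$-vector space of real analytic functions on $\R^b$, or of analytic germs at a point, with $\dim_\Q(\Lambda/\R)<\infty$. Let $K(\Lambda)$ be the field generated by all $u$ and $e^u$ with $u\in\Lambda$. The \emph{predimension} of $\Lambda$ is
\[
\pd\Lambda=\td_\R K(\Lambda)-\dim_\Q(\Lambda/\R).
\]
This notion, and the use of intersections below, are standard in the theory of exponential fields \cite{Zilber,Kirby}. The field $K(\Lambda_1+\Lambda_2)$ is the compositum of $K(\Lambda_1)$ and $K(\Lambda_2)$, and $K(\Lambda_1\cap\Lambda_2)$ lies in both. Therefore
\begin{equation}
\label{eq:submod}
\pd(\Lambda_1+\Lambda_2)+\pd(\Lambda_1\cap\Lambda_2)\le\pd\Lambda_1+\pd\Lambda_2.
\end{equation}

The next proposition is related to \cite[Theorem 1.3]{Kirby}. What matters here is that its functions are real analytic on the whole input space.

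\begin{prop}
\label{prop:pd}
Let $P:\R^b\to\R^m$ be elementary, and let its rank $r$ be attained at $v^*$. There is a space $\Lambda'$ of real analytic functions on $\R^b$ which contains the components of $P$, satisfies $\pd\Lambda'\le r$, and consists of functions that are constant along the fibers of $P$ near $v^*$.
\end{prop}

\begin{proof}
First construct a space $\Lambda$ with $\pd\Lambda\le b$ that contains the coordinates $v_1,\dots,v_b$ and the components of $P$. Start with the span of $\R$ and the coordinates, whose predimension is at most $2b-b$. Suppose that $u\notin\Lambda$ is analytic on $\R^b$ and that $u$ or $e^u$ belongs to $K(\Lambda)$. Adjoining $u$ raises the linear dimension by one and the transcendence degree by at most one, so it does not raise the predimension. Follow the construction of $P$, adjoining $g$ when $e^g$ is formed and $\log g$ when a logarithm is formed. All intermediate functions then lie in $K(\Lambda)$. Finally, adjoin the components of $P$.

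By the constant rank theorem, there are analytic coordinates $(y_1,\dots,y_r,\tau_1,\dots,\tau_{b-r})$ near $v^*$ in which $P$ depends only on $y$. In the field of meromorphic germs at $v^*$, let $C$ be the constants of the derivations $\partial/\partial\tau_i$. Put $\Lambda'=\Lambda\cap C$, and let $u_1,\dots,u_q$ represent a basis of $\Lambda/\Lambda'$. They are $\Q$-independent modulo $C$. The matrix $(\partial u_j/\partial\tau_i)$ has rank $b-r$, because $\Lambda$ contains all coordinates. Since $K(\Lambda')\subset C$, inequality \eqref{eq:ax} gives
\[
\td_{K(\Lambda')}K(\Lambda)\ge\td_C C(u,e^u)\ge q+b-r.
\]
Consequently, $\pd\Lambda'\le\pd\Lambda-(q+b-r)+q\le r$.
\end{proof}

\subsection{The upper bound of the reachable set}
Let $\cH^r$ denote the $r$-dimensional Hausdorff measure.

\begin{thm}
\label{thm:chain}
The images of a chain with final rank $r$ lie in one closed definable set $X\subset\R^m$ of dimension at most $r$. The measure $\cH^r$ is finite on bounded subsets of $X$. There is a closed set $X'\subset X$ with $\cH^r(X')=0$ such that $X\setminus X'$ is an analytic submanifold of dimension $r$.
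\end{thm}

\begin{proof}
If $r=0$, the images are one point. Let $r\ge1$. After discarding finitely many maps, assume that $P_1$ has rank $r$ at a point $v_1^*$. Let $v_k^*\in\R^{b_k}$ be obtained from $v_1^*$ by adding the fixed variables. The map $P_k$ has constant rank $r$ near $v_k^*$, so it is a submersion onto a germ of an $r$-dimensional analytic submanifold. These germs are nested and have equal dimension. Hence they are all the same germ $M$.

Call a space of analytic germs on $M$ \emph{admissible} if it contains $\R$ and the coordinate functions $z_1,\dots,z_m$, and has finite dimension modulo $\R$. Inequality \eqref{eq:ax}, applied to the coordinate derivations of $M$, shows that every admissible space has predimension at least $r$. By \eqref{eq:submod}, the admissible spaces of predimension exactly $r$ are closed under finite intersections.

Apply Proposition \ref{prop:pd} to $P_k$ at $v_k^*$. Near that point, each of the resulting functions equals $u\circ P_k$ for a unique analytic germ $u$ on $M$. This correspondence preserves algebraic relations and exponentials. It gives an admissible space $\Lambda_k$ of predimension $r$, such that $u\circ P_k$ extends analytically to $\R^{b_k}$ for every $u\in\Lambda_k$. By finite dimensionality, $\Lambda_*=\bigcap_k\Lambda_k$ is the intersection of finitely many $\Lambda_k$. Thus $\pd\Lambda_*=r$.

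Let $u=(u_1,\dots,u_q)$ represent a basis of $\Lambda_*/\R$. Then $z=L(u)$ on $M$ for an affine map $L$. The field $K(\Lambda_*)$ is algebraic over $\R(u,e^u)$, so the latter has transcendence degree $q+r$. Let $I$ be the ideal of real polynomial relations among $u_1,\dots,u_q,e^{u_1},\dots,e^{u_q}$. It is finitely generated, so the set
\[
S=\{\xi\in\R^q:\ g(\xi,e^\xi)=0\text{ for all }g\in I\}
\]
is definable. Decompose $S$ into cells, and let $S_0$ be the union of the cells of dimension at most $r$.

Consider a cell $N$ of larger dimension. The germs of $(\xi,e^\xi)$ at a point of $N$ satisfy the relations in $I$. Their transcendence degree is therefore at most $q+r<q+\dim N$. By \eqref{eq:ax}, some nonzero rational combination of the $\xi_j$ is constant near this point, and hence on all of $N$. It follows that $S\setminus S_0$ lies in finitely many affine hyperplanes with rational normals.

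Fix $k$, and let $\tilde u:\R^{b_k}\to\R^q$ be the analytic extension of $u\circ P_k$. By the identity theorem, $\tilde u$ takes its values in $S$, and $P_k=L\circ\tilde u$ everywhere. The components of $\tilde u$ are $\Q$-independent modulo constants, so the preimage of each of the hyperplanes is nowhere dense. Thus $\tilde u(v)\in S_0$ for a dense set of $v$. The image of $P_k$ lies in $X=\overline{L(S_0)}$, which does not depend on $k$ and has dimension at most $r$.

Now decompose $X$ into cells. For an $r$-dimensional cell $N$ and a ball $B$, the area formula bounds $\cH^r(N\cap B)$ by a sum over the coordinate projections $\Pi:\R^m\to\R^r$. Each term is the integral over $\Pi(B)$ of the number of isolated points in a fiber of $\Pi|_N$. That number is bounded, so the volume is finite. For $X'$ take the closure of the union of the smaller cells and of the sets $\overline N\setminus N$. It has dimension less than $r$, and near any other point $X$ coincides with a single cell.
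\end{proof}

\subsection{The image of the noise}
The following proposition is a standard argument on image measures; compare \cite[Section 3.1]{BFS}.

\begin{prop}
\label{prop:image}
Let $X$ be as in Theorem \ref{thm:chain}, let $G:\R^b\to X$ be analytic of rank $r$, and let $\pi$ be a probability measure with a density on $\R^b$. Then $G_*\pi$ vanishes on $\cH^r$-null sets. If maps $G_n:\R^b\to X$ converge to $G$ locally in $C^1$, then $\|(G_n)_*\pi-G_*\pi\|\to0$.
\end{prop}

\begin{proof}
The case $r=0$ is trivial. Otherwise, near almost every point there is a coordinate projection $\Pi:\R^m\to\R^r$ for which $\Pi\circ G$ is a submersion. Since $\Pi$ maps $\cH^r$-null sets to Lebesgue null sets, the first claim follows. It also follows that the open set $O$ where the rank is $r$ and $G\notin X'$ has full Lebesgue measure.

Let $v\in O$. The tangent space of $X$ at $G(v)$ is the image of the Jacobian, so $\Pi$ is a chart of $X$ near $G(v)$. Complete $\Pi\circ G$ by $b-r$ input coordinates to a local diffeomorphism $\Psi$, and form $\Psi_n$ from $G_n$ in the same way. On a small ball around $v$, and for large $n$, the maps $\Psi_n$ are diffeomorphisms onto their images. There $G=H\circ\Psi$ and $G_n=H\circ\Psi_n$ with one and the same map $H$.

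For a continuous density with compact support in this ball, the densities of its images under $\Psi_n$ converge pointwise, by the change of variables formula. By Scheff\'e's lemma they converge in $L^1$. Applying $H$ does not increase total variation. Finally, the density of $\pi$ is an $L^1$ limit of finite sums of such functions.
\end{proof}

\section{The Memory Loss}
\label{sec:loss}

\subsection{The loss of the remote past}
As the conditioning time recedes, the conditional laws of the state always converge weakly. The volume bound turns this into convergence in total variation.

\begin{prop}
\label{prop:tv}
Let $z(t)=F(z(t-1),x(t))$ for $t\le0$, with $z$ and $x$ adapted to a filtration $(\cF_t)$. Suppose that, for each $k$, the conditional law of $(x(-k+1),\dots,x(0))$ given $\cF_{-k}$ has a density. Let $\nu_k$ and $\nu_\infty$ be the conditional laws of $z(0)$ given $\cF_{-k}$ and $\cT=\bigcap_k\cF_{-k}$, respectively. Then $\E\|\nu_k-\nu_\infty\|\to0$.
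\end{prop}

\begin{proof}
Put $P_k(v)=F^k(z(-k),v)$. Since $P_k(v)=P_{k+1}(x(-k),v)$, these maps form a chain for each outcome. Let $r_k$ be their ranks, let $r=\lim r_k$, and let $Y$ be the closure of the union of their images. The integer $r$ and the distances
\[
\mathrm{dist}(y,Y)=\lim_{k\to\infty}\ \inf_{v\in\Q^{dk}}|y-P_k(v)|
\]
are $\cT$-measurable. So is $\cH^r(Y\cap B)$ for compact $B$, because the Hausdorff measure of a compact set can be computed from finite covers by finite unions of rational open balls. By Theorem \ref{thm:chain} this number is finite. A monotone class argument extends the measurability to Borel sets $B$. If $B_i$ is the closed ball of radius $i$ around the origin, then
\[
\varrho(B)=\sum_{i\ge1}2^{-i}\,\frac{\cH^r(Y\cap B_i\cap B)}{1+\cH^r(Y\cap B_i)}
\]
is a finite $\cT$-measurable random measure with the same null sets as $\cH^r|_Y$.

Fix $j$, and let $A_j=\{r_j=r\}\in\cF_{-j}$. The measure $\nu_j$ is the image under $P_j$ of a law with a density. By Proposition \ref{prop:image}, it is absolutely continuous with respect to $\varrho$ on $A_j$. The Radon--Nikodym theorem for kernels gives $1_{A_j}\nu_j=g\varrho$, with $g$ measurable with respect to $\cF_{-j}\otimes\mathcal B(\R^m)$.

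For $k\ge j$, let $g_k$ be the conditional expectation of $g$ given $\cF_{-k}\otimes\mathcal B(\R^m)$ under the finite measure $Q(d\omega,dz)=\Prob(d\omega)\varrho_\omega(dz)$. For $A\in\cF_{-k}$ and Borel $B$,
\[
\E\Bigl[1_A\int_Bg_k\,d\varrho\Bigr]=\Prob(A\cap A_j\cap\{z(0)\in B\}).
\]
The inner integral is $\cF_{-k}$-measurable, because $\varrho$ is. Hence $g_k\varrho$ is a version of $\Prob(z(0)\in\cdot\,,A_j\mid\cF_{-k})$, and $\E\|\nu_k-g_k\varrho\|=\Prob(A_j^c)$. By the reverse martingale theorem, $g_k$ converges in $L^1(Q)$. Therefore
\[
\limsup_{k,l\to\infty}\E\|\nu_k-\nu_l\|\le2\Prob(A_j^c),
\]
and the right side tends to zero as $j\to\infty$.

Total variation is a supremum over a countable generating algebra. On each of its sets $\nu_l$ converges to $\nu_\infty$ almost surely. Fatou's lemma gives $\E\|\nu_k-\nu_\infty\|\le\liminf_l\E\|\nu_k-\nu_l\|$, and the claim follows.
\end{proof}

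\begin{proof}[Proof of Theorem \ref{thm:main}]
The conditional law of the last $k$ inputs given $\cF_{-k}$ equals their conditional law given $\cG_{-k}$. It is a convolution with the law of $k$ noise vectors, so Proposition \ref{prop:tv} applies.

For bounded $\cG_0$-measurable $g$, one has $\E[g\mid\cG_{-k}]\to\E g$ in $L^2$. This holds for the product of a function of the data and a function of the noise, since the two sequences are independent and have trivial remote pasts. Such products span a dense subspace. As $\E[g\mid\cF_{-k}]=\E[g\mid\cG_{-k}]$, the field $\cT$ is independent of $\cG_0$.

Thus $\E[\nu_\infty\mid\cG_{-k}]$ is the law of $z(0)$, while $\E[\nu_k\mid\cG_{-k}]$ is its conditional law given $\cG_{-k}$. By convexity, $\beta(k)\le\E\|\nu_k-\nu_\infty\|\to0$.
\end{proof}

Theorem \ref{thm:main} also constrains a network that starts at a finite time. A readout $y$ \emph{separates a language with a margin} if $y\ge1$ after its words and $y\le-1$ after all others.

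\begin{cor}
\label{cor:recall}
Let an LSTM start from any state and read, with noise, two distinct tokens $w_+$ and $w_-$ chosen by independent fair signs $c(t)$. Every sequence of horizons $T\to\infty$ has a subsequence for which there are numbers $\beta(k)\to0$ with
\[
\lim_T\frac1T\sum_{t=k+1}^T\E\bigl[c(t-k)D(z(t))\bigr]\le2\beta(k)
\]
for every $k$ and every continuous $D:\R^m\to[-1,1]$.

In particular, let $\delta>0$. No LSTM with a continuous readout separates with a margin the prefixes of balanced words in two kinds of brackets, under all input perturbations of size at most $\delta$ per step.
\end{cor}

\begin{proof}
The laws of $z(t)$ are tight, and the transition operator preserves bounded continuous functions. Hence their time averages converge weakly, along a subsequence, to an invariant law $\mu$. Let $\beta(k)$ be the memory of the corresponding stationary run. The summand equals $\E\phi(z(t-k-1))$, where
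\[
\phi(z)=\E\bigl[c(1)D(F^{k+1}(z,x(1),\dots,x(k+1)))\bigr]
\]
is bounded and continuous. The limit is $\int\phi\,d\mu$, which equals $\E[c(-k)D(z(0))]$ in the stationary run. It is at most $2\beta(k)$, and Theorem \ref{thm:main} applies.

For the second claim, let $w_\pm$ be the opening brackets, and use uniform noise of size at most $\delta$. Let $D(z)$ be the maximum of $y(F^{k+1}(z,v))$ over words $v$ of $k+1$ closing brackets whose last letter matches $w_+$, truncated to $[-1,1]$. After $t>k$ opening brackets, exactly one closing word of this length is valid, and its last letter matches $w(t-k)$. A margin would thus give $D(z(t))=c(t-k)$, and so $1\le2\beta(k)$ for all $k$.
\end{proof}

\begin{cor}
\label{cor:mixing}
Let an elementary recursion be driven by independent, identically distributed inputs with a density, and let $\mu$ be an invariant law. Suppose that the law of the state converges weakly to $\mu$ from $\mu$-almost every initial state. Then it converges in total variation from $\mu$-almost every initial state, and the stationary chain is $\beta$-mixing.
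\end{cor}

\begin{proof}
In the stationary run, $\nu_k$ is the $k$-step transition law from $z(-k)$. For bounded continuous $\phi$, the hypothesis gives $\nu_k(\phi)\to\mu(\phi)$ in probability. Hence $\nu_\infty=\mu$, and $\E\|\nu_k-\mu\|\to0$ by Proposition \ref{prop:tv}. This expectation is the $\beta$-mixing coefficient of the chain. The distance to $\mu$ from a fixed initial state does not increase with $k$, so it tends to zero almost everywhere.
\end{proof}

Corollary \ref{cor:mixing} covers an LSTM that is fed its own noisy predictions through an elementary readout, since the closed loop is again elementary.

\subsection{The upper bound of the memory on finite words}
Once continuity in total variation is known, the passage to regular and definite languages follows Rabin \cite{Rabin} and \cite{MO,MS}. The use of an attracting point follows \cite{Mokkadem,BFS}.

\begin{proof}[Proof of Theorem \ref{thm:words}]
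Since $F(z^\circ,a)=z^\circ$, the maps $P_k=F^k(z^\circ,\cdot)$ form a chain. Let $r$ be its final rank, attained at $k=N_0$, and let $X$ be given by Theorem \ref{thm:chain}. The closure $Y$ of the union of the images is invariant under all inputs, and $Z\subset Y\subset X$. If $r=0$, then $Y$ is a point and all claims are trivial, so let $r\ge1$.

For $z\in Y$, each map $F^N(z,\cdot)$ takes its values in $X$, and so has rank at most $r$. For $z$ near $z^\circ$, the map $F^{N_0}(z,\cdot)$ has rank at least $r$. Any compact $K\subset Z$ is moved into this neighborhood by sufficiently many inputs $a$. Hence there is $N$ such that
\begin{equation}
\label{eq:fullrank}
\rank F^N(z,\cdot)=r\quad\text{for all }z\in K.
\end{equation}
Let $T_v(z,\cdot)$ be the law of the state reached from $z$ by the noisy word $v$. By Proposition \ref{prop:image}, the map $z\mapsto T_v(z,\cdot)$ is continuous on $K$ in total variation for each $v\in\Sigma^N$.

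(a) Given $\eta>0$, choose $K$ with $\mu_u(K)\ge1-\eta$ for all $u$. The measures $T_v(z,\cdot)$ with $z\in K$ and $v\in\Sigma^N$ form a compact set, which has a finite $\eta$-net. Each law $\mu_{uv}=\int T_v(z,\cdot)\,\mu_u(dz)$ is within $2\eta$ of the convex hull of this net, and that hull is compact. Only finitely many words are shorter than $N$. This proves total boundedness.

Suppose that a language is recognized with the gap $\eta$. If some suffix distinguishes $u$ from $u'$, then $\|\mu_u-\mu_{u'}\|\ge2\eta$, since reading a suffix does not increase the distance. There are therefore finitely many Myhill--Nerode classes, and the language is regular.

(b) By Proposition \ref{prop:image}, there is an open set $V\ni z^\circ$ with $\|T_v(z,\cdot)-T_v(z^\circ,\cdot)\|\le\frac14$ for all $z\in V\cap Y$ and $v\in\Sigma^{N_0}$. Given $\eta>0$, choose a compact $K\subset Z$ with $\mu_u(K)\ge1-\eta/2$ for all $u$. There are $k$ and a neighborhood $O$ of $(a,\dots,a)$ such that $F^k(K,O)\subset V$. Every noisy word of length $k$ falls in $O$ with probability at least some $c>0$.

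Suppose that $\theta=\|\mu_u-\mu_{u'}\|\ge\eta$. Write $\mu_u-\mu_{u'}=\theta(\pi-\pi')$ with probability measures satisfying $\theta\pi\le\mu_u$ and $\theta\pi'\le\mu_{u'}$. Both give $K$ mass at least $\frac12$. After any $k$ tokens, both give $V\cap Y$ mass at least $c/2$. After $N_0$ more tokens, their distance is at most $1-c/4$. Thus each common block of $k+N_0$ tokens multiplies $\theta$ by at most $1-c/4$, until it is below $\eta$. This proves the uniform convergence. Words with a long enough common suffix are then classified alike.

(c) Take $K=Z$ in \eqref{eq:fullrank}. This set carries the laws $\mu_u$ for all $\delta\le\delta_0$. Below, $c$ denotes positive constants that do not depend on $\delta$, $z\in Z$ or $v\in\Sigma^N$.

The sum $J$ of the squared $r\times r$ minors of the Jacobian of $F^N(z,\cdot)$ is analytic and not identically zero. By compactness, there is $\ell$ such that some derivative of $J$ at $v$ of order at most $\ell$ has modulus at least $c$. Taylor's formula and the equivalence of norms on polynomials of degree at most $\ell$ give a point $v^*$ within $\delta/2$ of $v$ where $J\ge c\delta^\ell$. Some minor there has modulus at least $c\delta^\ell$.

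Use this minor to form $\Pi$ and $\Psi$ as in Proposition \ref{prop:image}. The first and second derivatives of $\Psi$ are uniformly bounded. So $\Psi$ is injective, with Jacobian determinant of modulus at least $c\delta^\ell$, on a ball of radius $c\delta^{\ell+1}$ around $v^*$ inside the noise cube. The image of that ball has volume at least $c\delta^\kappa$ for a fixed $\kappa$.

Let $B$ be a Borel set with $\mu_{uv}(B)=1$. Then $T_v(z,B)=1$ for some $z\in Z$. Almost all of the image of the ball therefore lies in the product of $\Pi(B)$ and a fixed bounded set, which gives $\cH^r(B)\ge c\delta^\kappa$. Under recognition without error, inequivalent words have mutually singular laws, and so have disjoint carriers in $Z$. The number of classes is at most $\cH^r(Z)/(c\delta^\kappa)$ plus the number of words shorter than $N$. By Theorem \ref{thm:chain}, $\cH^r(Z)$ is finite.
\end{proof}

\section{The Rotation Gate}
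\label{sec:rotation}
It might seem that the results only reflect the inability of an analytic gate to remove noise exactly. The following unit shows that this is not so. It confines the noise to the unstable lines of a torus automorphism, and corrects it along these lines with a sine. Error correction by a sine is known from analytic simulations of Turing machines on unbounded spaces \cite{GCB}. Degenerate perturbations of torus automorphisms are studied in \cite{Yarmola}.

Fix an integer $p\ge100$ and a gain $\gamma>0$. Let $\lambda\in(p,p+1/p)$ be the positive root of $\lambda^2=p\lambda+1$. The state is a pair of angles $\zeta=(\alpha,\varphi)$ modulo $2\pi$, starting at $\zeta(0)=0$. With $\psi=\alpha+p\varphi$, the update is
\begin{equation}
\label{eq:rot}
\begin{split}
\Delta(t)&=2\pi\tanh(\gamma x(t))-\sin\psi(t-1),\\
\alpha(t)&=\varphi(t-1)+\Delta(t)/\lambda,\qquad\varphi(t)=\psi(t-1)+\Delta(t).
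\end{split}
\end{equation}
In terms of $(e^{i\alpha},e^{i\varphi})\in\R^4$, this is a real analytic network with a bounded state. Besides elementary operations it uses only rotations through $\Delta$ and $\Delta/\lambda$. Put
\[
A=\begin{pmatrix}0&1\\1&p\end{pmatrix},\qquad \mathbf e=\begin{pmatrix}1/\lambda\\1\end{pmatrix}.
\]
The matrix $A$ is invertible over the integers. Let $\Theta_k(\zeta)$ be the second angle of $A^{-k}\zeta$. It is a continuous function of the state.

\begin{prop}
\label{prop:rot}
Let the tokens be $\pm1$.
\begin{enumerate}
\item[(a)] If $|\epsilon(t)|\le\frac12$, $p=100$ and $\gamma=12$, then $w(t-k+1)\Theta_k(\zeta(t))\in[0.05,0.07]$ modulo $2\pi$ for all $1\le k\le t$. The unit is resettable, and every language is recognized without error by a suitable Borel set.
\item[(b)] For any noise density and independent fair tokens, there are $p$, $\gamma$ and $c>0$ such that $\E[w(t-k+1)\sin\Theta_k(\zeta(t))]\ge c$ for all $k\ge1$ and $t\ge k+2$.
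\end{enumerate}
\end{prop}

\begin{proof}
The update reads $\zeta(t)=A\zeta(t-1)+\Delta(t)\mathbf e$, and $A\mathbf e=\lambda\mathbf e$. With $\tau=t-k$, it follows that
\begin{equation}
\label{eq:decode}
\Theta_k(\zeta(t))=\varphi(\tau)+\sum_{j=1}^k\frac{\Delta(\tau+j)}{\lambda^j}
=\varphi(\tau)+\frac{\Delta(\tau+1)}{\lambda}+R,\qquad|R|\le\frac{2\pi+1}{\lambda(\lambda-1)}.
\end{equation}

(a) Here $2\pi\tanh(\gamma x(t))$ is within $10^{-4}$ of $2\pi w(t)$. The box $|\alpha|\le0.07$, $|\varphi|\le6\cdot10^{-4}$ is invariant. Indeed, $|\psi|\le0.13$ on it, so the next state satisfies, modulo $2\pi$,
\[
|\varphi|\le\frac{0.13^3}{6}+10^{-4}<6\cdot10^{-4},\qquad
|\alpha|\le6\cdot10^{-4}+\frac{2\pi+0.13}{100}<0.07.
\]
In \eqref{eq:decode}, $w(\tau+1)\Delta(\tau+1)/\lambda\in[0.06,0.065]$ and $|\varphi(\tau)|+|R|<0.002$. This proves the first claim.

The same estimates show that the input $0$ maps the box scaled by $\rho\le1$ into the box scaled by $2\rho/3$. So the unit is resettable. Extending the history backwards by zero inputs gives $|\Theta_k(\zeta(t))|<0.002$ for $k>t$. The state thus determines both the length and the letters of the word, in a Borel way.

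(b) Write $g(t)=2\pi\tanh(\gamma x(t))$. Since $g(t)\to\pm2\pi$ almost surely as $\gamma\to\infty$, one can fix $\gamma$ with $\E\cos g>0$. Also $\E[wg]>0$, because $\tanh$ is strictly increasing. The input at time $\tau+1$ is independent of $\zeta(\tau)$, and its token has mean zero. Expanding the sine of \eqref{eq:decode} therefore gives
\[
\E[w(\tau+1)\sin\Theta_k(\zeta(t))]=\lambda^{-1}\,\E[wg]\,\E\cos\varphi(\tau)+O(\lambda^{-2}),
\]
uniformly in $t$ and $k$.

Now $\varphi(\tau)=\psi(\tau-1)-\sin\psi(\tau-1)+g(\tau)$, and $\psi(\tau-1)$ equals $\lambda g(\tau-1)$ plus a function of $\zeta(\tau-2)$. The variable $g$ has a density. By the Riemann--Lebesgue lemma, each nontrivial Fourier coefficient of the law of $\psi(\tau-1)$ tends to zero as $p\to\infty$, uniformly in $\tau\ge2$. Hence, uniformly in $\tau\ge2$,
\[
\E\cos\varphi(\tau)\to\E\cos g\cdot\frac1{2\pi}\int_0^{2\pi}\cos(\psi-\sin\psi)\,d\psi.
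\]
The last factor is the Bessel value $J_1(1)>0.4$. A sufficiently large $p$ proves the claim.
\end{proof}

The derivation of Corollary \ref{cor:recall} from Theorem \ref{thm:main} used only continuity and tightness. So part (b) shows that Theorem \ref{thm:main} fails for bounded analytic networks, even under Gaussian noise. Part (a) shows the same for Theorem \ref{thm:words}(a).

\section{Conclusion}
\label{sec:conclusion}
Input noise, however weak, removes the remote past from the exact stationary state of every LSTM. No choice of weights prevents this, and no precision of the readout recovers the information. For resettable networks, input noise imposes the same limits on language recognition as noise on the whole state. Small bounded noise is harmless to finite automata implemented with saturated gates, so the view that input noise spares the memory is justified for finite-state memory. It is not justified for unbounded storage such as a stack. The cause is the tameness of the real exponential, and a rotation gate removes the obstruction.

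Theorem \ref{thm:main} gives no rate. None can be uniform in the weights, since a forget gate may be arbitrarily close to one. For a network that starts at a finite time and cannot be reset, the results constrain only continuous readouts, through Corollary \ref{cor:recall}. The languages that such networks recognize under input noise are not classified here.

\end{document}
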